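# Parallel Maximum Selection with Adaptive and Non-Adaptive Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the cost of maximum selection with adversarial comparators depends on *when* the adversary must choose its answers. We are given $k$ items and a comparator that may err whenever two values are within $1$, and we have $t$ rounds to find an item within $\tau$ of the maximum. Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang achieved $\tau=3$ with $O(tk^{1+1/(2^t-1)})$ queries. They also stated a nearly matching lower bound, for adaptive and non-adaptive comparators alike.

We show that the two cases are very different. If the answers are fixed in advance, the query complexity for every $t\ge3$ is
$$\Theta\Big(k\sqrt{\log^{(t-2)}k}\Big),$$
where $\log^{(j)}$ is the $j$-fold iterated logarithm. This refutes the stated lower bound, and it determines the round complexity of finding a king in a tournament. If the answers may depend on earlier rounds, the query complexity is $\Theta(k^{1+1/(2^t-1)})$. Both results hold at the optimal approximation $\tau=2$.

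If the comparator also sees the current round, a threshold appears at $\tau=3$. Two rounds cost $\Theta(k^{4/3})$ queries for $\tau\ge3$, but $\Theta(k^{3/2})$ for $2\le\tau<3$. Even against this comparator, we achieve $\tau=2$ with $O(k)$ queries in $O(\log\log k)$ rounds, where the previous bound was $O(\log k)$ rounds.

## 1 Introduction

Finding the largest of $k$ items by comparing pairs is among the oldest problems in the study of algorithms. Two complications often arise. The first is that close items are hard to tell apart. In the *adversarial comparator* model [AFHN15, AFJ+18], a comparison is correct when the two values differ by more than $1$, and otherwise an adversary decides it. The second is that answers take time to arrive, so we would like to ask our questions in a few parallel rounds [Val75].

Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang [GKK+20] were the first to study both at once. Their motivation was hypothesis selection under local differential privacy, where each comparison is a statistical test run on fresh users. They gave a $t$-round algorithm that makes $O(tk^{1+1/(2^t-1)})$ queries and comes within $3$ of the maximum, and they stated a lower bound of $\Omega(k^{1+1/(2^t-1)}/3^t)$. The algorithm tolerates an adversary who reacts to the queries, while the lower bound is stated for one who fixes every answer beforehand. Together, these would mean that the adversary gains almost nothing from watching the algorithm. This is indeed so when rounds are unlimited, as $\Theta(k)$ queries are then necessary and sufficient in both cases [AFJ+18].

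There is reason to suspect that the parallel setting is different. With correct comparisons, a randomized algorithm can find the best item of a small sample and use it to discard almost everything else. This works because items that do well against a random sample also do well against the population. That principle holds for any fixed table of answers, even one with cycles, but it fails once the adversary knows what was sampled. So how much does the adversary gain by deciding later? And does the gain show up only in the number of queries, or also in the accuracy that we can afford?

### 1.1 Results, Techniques, and Discussion

We distinguish three moments at which the comparator may have to commit.

**Definition 1.1.** The items $1,\dots,k$ have fixed, unknown values $x_1,\dots,x_k$. Item $v$ is a *$\tau$-approximation* if $x_v\ge\max_u x_u-\tau$. The answer "$u$ beats $v$" is *legal* if $x_u\ge x_v-1$. In each of $t$ rounds, the algorithm submits a set of pairs and receives a legal answer for each. The comparator knows the values, but not the algorithm's coins. It is

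- *non-adaptive* if it fixes its answers to all pairs before the first round;
- *adaptive* if it fixes its answers to all pairs before each round, knowing the earlier rounds;
- *rushing* if it also sees the queries of the current round before answering them.

Let $Q^{\rm na}_{t,\tau}(k)\le Q^{\rm ad}_{t,\tau}(k)\le Q^{\rm ru}_{t,\tau}(k)$ be the least worst-case number of queries with which a randomized $t$-round algorithm finds a $\tau$-approximation with probability $9/10$, against every comparator of the respective kind.

The word "rushing" is borrowed from cryptography. A comparator that receives the queries of a round one at a time lies between the last two kinds. No algorithm achieves $\tau<2$ for $k\ge3$ in any of these models [AFJ+18].

Logarithms are in base $2$. We write $\log^{(0)}k=k$ and $\log^{(j)}k=\max\{1,\log\log^{(j-1)}k\}$, and $\log^*k$ is the least $j$ with $\log^{(j)}k=1$. Implicit constants are absolute unless we say otherwise. Our first result settles the non-adaptive case.

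**Theorem 1.2.** *For all $\tau\ge2$ and $t\ge3$,*
$$Q^{\rm na}_{t,\tau}(k)=\Theta\Big(k\sqrt{\log^{(t-2)}k}\Big).$$

Together with the cases $t\le2$, the complexities for $t=1,2,3,4,\dots$ are
$$k^2,\qquad k^{4/3},\qquad k\sqrt{\log k},\qquad k\sqrt{\log\log k},\qquad\dots$$
The same bounds hold for finding a king in a tournament, and for finding a Condorcet winner that is promised to exist.

Theorem 1.2 contradicts Theorem 5.16 of [GKK+20] for every fixed $t\ge3$. Remark 3.5 locates the gap in that proof and solves its hard instance directly. The algorithms of [GKK+20], its two-round lower bound, and its lower bounds for private protocols are unaffected. The distinction matters for the original application, because tests run on fresh users form a non-adaptive comparator (Remark 3.6).

Our algorithm is a parallel form of quickselect. Each pivot of quickselect depends on all the earlier ones, so the method appears to need $\Theta(\log k)$ rounds. We observe that one round on a sample of $\sqrt k$ items reveals all the pivots we need. It then remains to schedule the comparisons with those pivots. The lower bound is a change of measure, which shows that the number of queries spent on the top two items can grow by at most one exponential per round.

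Our second result shows that the exponent of [GKK+20] is the right one for adaptive comparators. It also improves their approximation from $3$ to $2$ in this model, and removes the factors $t$ and $3^t$.

**Theorem 1.3.** *For all $\tau\ge2$ and $t\ge1$, $\;Q^{\rm ad}_{t,\tau}(k)=\Theta\big(k^{1+1/(2^t-1)}\big)$.*

The analysis of the $3$-approximation in [GKK+20, Theorem 5.12] uses only that answers are legal. So for fixed $t$ and $\tau\ge3$, rushing comparators have the same complexity as adaptive ones. One might expect that $3$ can again be improved to $2$ for free. Our third result shows that it cannot.

**Theorem 1.4.** *Let $2\le\tau<3$.*

1. *$Q^{\rm ru}_{2,\tau}(k)=\Theta(k^{3/2})$.*
2. *For all $t\ge2$, $\;Q^{\rm ru}_{t,\tau}(k)=O\big(k^{1+1/(3(3/2)^{t-2}-1)}\big)$. In particular, $O(k)$ queries and $O(\log\log k)$ rounds suffice.*
3. *For fixed $t\ge2$ and $\beta<3^{-t}$, a $t$-round algorithm that finds a $\tau$-approximation with probability $1-\beta$ against rushing comparators needs $\Omega_{t,\beta}\big(k^{1+1/(3\cdot2^{t-2}-1)}\big)$ queries.*

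The algorithm of [GKK+20] reaches any constant failure probability if its random sample is enlarged by a constant factor. Thus, for every fixed $t\ge2$ and small enough constant failure probability, any improvement on its approximation costs polynomially more queries.

Both sides of Theorem 1.4 come from one phenomenon. If the maximum meets $g$ random opponents, the number of them that are allowed to beat it can fluctuate by about $\sqrt g$. Our algorithm uses this to shrink the candidate set by a factor of about $\sqrt g$. Our comparator uses the same fluctuation to give the maximum extra losses without being noticed.

| Comparator | $t=2$ | $t\ge3$ | Rounds for $O(k)$ queries |
|---|---|---|---|
| Non-adaptive, $\tau\ge2$ | $k^{4/3}$ | $k\sqrt{\log^{(t-2)}k}$ | $\log^*k\pm O(1)$ |
| Adaptive, $\tau\ge2$ | $k^{4/3}$ | $k^{1+1/(2^t-1)}$ | $\log\log k\pm O(1)$ |
| Rushing, $2\le\tau<3$ | $k^{3/2}$ | our bounds do not match | $\Theta(\log\log k)$ |

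### 1.2 Related Work

The closest work is [GKK+20]. Our lower bounds in Sections 3 and 4 start from its idea of hiding the top items in nested random sets, which is in the spirit of Valiant's adversary [Val75]. Trevisan [Tre24] studies sorting and selection of general ranks in rounds with adversarial comparators, and uses the algorithm of [GKK+20] as a subroutine.

Without a limit on rounds, the problem was studied by Ajtai, Feldman, Hassidim, and Nelson [AFHN15] and by Acharya, Falahatgar, Jafarpour, Orlitsky, and Suresh [AFJ+18]. The latter show that quickselect always returns a $2$-approximation, and that it makes fewer than $2k$ expected queries against non-adaptive comparators. They combine it with a knock-out tournament to handle arbitrary comparators, which takes $O(\log k)$ rounds (see [GKK+20, Claim 5.5]). Our algorithms in Sections 3 and 4 build on their analysis of quickselect. The pattern in Section 5.2 extends the three-cycle on values $0,1,2$ with which these papers rule out $\tau<2$.

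A non-adaptive comparator is a tournament, and kings of tournaments go back to [Lan53, Mau80]. Finding a king takes $\Theta(k)$ randomized queries [MPS23, MPSS24], by algorithms that use logarithmically many rounds. For deterministic algorithms, see [SSW03, ILM26].

Filtering through a random sample is a classical tool for parallel selection with correct comparisons [Rei85, BMW16, BMP19]. Iterated logarithms also appear in round trade-offs under independent noise [AAAK17, CMM20], where they reflect the cost of repeating a query. In our setting repetition is useless, and they reflect the number of pivots needed to dominate a random tournament. Later work on locally private hypothesis selection includes [PAA24, KPRW25].

## 2 Preliminaries

A *tournament* specifies a winner for every pair of distinct items. It is legal if all of its outcomes are. A *king* is an item $w$ such that every other item loses to $w$ or to some item that loses to $w$. A king of a legal tournament is a $2$-approximation. The procedure Round-Robin compares all pairs of a set in one round and returns an item with the most wins.

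**Fact 2.1** ([Lan53])**.** *In any tournament, an item with the most wins is a king.*

In lower bounds we choose the input at random and fix the algorithm's coins. We assume that an algorithm respects its query budget whatever answers it receives. The following bound covers degenerate ranges of the parameters.

**Fact 2.2.** *For all $t\ge1$, $\tau\ge2$, and $k\ge2$, $\;Q^{\rm na}_{t,\tau}(k)\ge k/5$.*

*Proof.* Give a uniformly random item the value $2\tau$, give the others $0$, and let the smaller index win ties. Consider the run in which the smaller index always wins. To succeed, the algorithm must query or output the special item in that run. With $m$ queries, this has probability at most $(2m+1)/k$. ∎

By Markov's inequality, an algorithm that is always correct and makes at most $m$ queries in expectation yields one with success probability $9/10$ and at most $10m$ queries.

## 3 Selection with Non-Adaptive Comparators

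This section proves Theorem 1.2. Section 3.1 describes the form of quickselect that we use, Section 3.2 schedules its comparisons, and Section 3.3 shows that the schedule is optimal.

### 3.1 Choosing the Pivots in Advance

To *apply a pivot* $p\in W$ to a set $W$ is to replace $W$ by the set of its items that beat $p$. This removes $p$ itself. The next lemma is the usual reason that quickselect is correct [Mau80, AFJ+18].

**Lemma 3.1.** *Start from all the items, apply a sequence of pivots, and let $W$ be the resulting set. Let $w$ be the winner of Round-Robin on $W$, or the last pivot if $W$ is empty. Then every other item has lost to $w$ or to an item that lost to $w$.*

*Proof.* For items of $W$, this is Fact 2.1. Every other item is a pivot or lost to a pivot, and $w$ beat every pivot other than itself. ∎

Fix a tournament on a set $V$ of $n$ items, and let $p_1,p_2,\dots$ be independent uniform samples from $V$. The *scan* starts from $W_0=V$. If $p_j\in W_{j-1}$, we call $p_j$ a pivot and apply it to obtain $W_j$. Otherwise $W_j=W_{j-1}$. Let $W_j^{[\ell]}$ be the set reached from $W_j$ after $\ell$ further pivots, or the empty set if the scan empties sooner.

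Observe that $p_j$ is a pivot exactly when it beats all earlier pivots. Therefore, *the comparisons among $p_1,\dots,p_s$ determine which of them are pivots.*

**Lemma 3.2.** *For all $j\ge1$ and $\ell\ge0$, $\;\mathbf E\,|W_j^{[\ell]}|^2\le2^{-\ell}\cdot16n^2/j^2$.*

*Proof.* Each pivot is uniform in the current set. If this set has size $w$, the number of its items that beat the pivot is at most $w$ and has mean $(w-1)/2$. Its second moment is thus at most $w^2/2$. This gives the factor $2^{-\ell}$, so it remains to treat $\ell=0$.

A sample is a pivot with probability $w/n$, so
$$\mathbf E\big[|W_j|^2\mid W_{j-1}\big]\le|W_{j-1}|^2-\frac{|W_{j-1}|^3}{2n}.$$
Let $y_j=\mathbf E|W_j|^2/n^2$. Jensen's inequality gives $y_j\le y_{j-1}(1-\sqrt{y_{j-1}}/2)$. Since $(1-z)^{-1/2}\ge1+z/2$, we have $y_j^{-1/2}\ge y_{j-1}^{-1/2}+1/4$ whenever $y_j>0$. Hence $y_j\le16/j^2$. ∎

### 3.2 A Near-Linear Algorithm with 3 or More Rounds

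Consider first $t=3$. Round 1 finds the pivots among $\sqrt k$ samples. Round 2 applies up to $O(\log k)$ of them, which leaves about $\sqrt k$ items for a final Round-Robin. This costs $O(k\log k)$ queries, nearly all in round 2. To balance the rounds, we also compare the first $d$ samples with every item in round 1. Only $O(k/d)$ items then enter round 2, and $d=\sqrt{\log k}$ is the best choice. With more rounds, we apply the pivots in batches of rapidly growing size.

> **Algorithm 1: $t$-round selection with a non-adaptive comparator**
>
> Set $\lambda=\log^{(t-2)}k$, $\;d=\lceil\sqrt\lambda\rceil$, $\;s=\lceil\sqrt k\rceil$, and $\ell_r=\lceil2\log^{(t-r)}k\rceil$.
>
> 1. *Round 1.* Draw $p_1,\dots,p_s$ independently and uniformly. Compare them with each other, and compare $p_1,\dots,p_d$ with every item. Compute $W=W_d$ and the list of pivots among $p_{d+1},\dots,p_s$.
> 2. *Rounds $r=2,\dots,t-1$.* Take the next $\ell_r$ pivots from the list, or all that remain. Compare them with every item of $W$, and keep the items that beat them all.
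> 3. *Round $t$.* Return the winner of Round-Robin on $W$, or the last pivot applied if $W$ is empty.

**Theorem 3.3.** *For $t\ge3$ and any tournament, Algorithm 1 always returns a king, and it makes $O(k\sqrt\lambda)$ queries in expectation.*

*Proof.* Correctness is Lemma 3.1. Round 1 makes at most $\binom s2+dk=O(k\sqrt\lambda)$ queries.

Suppose that a round $r\in\{2,\dots,t-1\}$ makes a query. Then the list was not exhausted earlier, so the round starts with $W=W_d^{[\ell_2+\dots+\ell_{r-1}]}$. By Lemma 3.2, the expected cost of round $r$ is at most
$$\ell_r\cdot\frac{4k}{d}\cdot2^{-(\ell_2+\dots+\ell_{r-1})/2}.$$
For $r=2$, this is at most $12k\sqrt\lambda$. For $r\ge3$, write $z=\log^{(t-r)}k$. We have $\ell_r\le3z$ and $2^{-\ell_{r-1}/2}\le1/z$, and every $\ell_i$ is at least $2$. So the cost is at most $12k\cdot2^{-(r-3)}$, and these terms sum to $O(k)$.

In round $t$, the set $W$ is either $W_d^{[\ell_2+\dots+\ell_{t-1}]}$ or $W_s$. As $\ell_{t-1}\ge2\log k$, Lemma 3.2 gives $\mathbf E|W|^2\le16+16k$. ∎

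### 3.3 A Matching Lower Bound

We use the two-round instance of [GKK+20], but with a much larger middle layer. Choose a uniformly random set $U$ of $n$ items, and a uniformly random ordered pair $(a,b)$ of distinct items of $U$. Give $a$ the value $6\tau$, give $b$ the value $4\tau$, give the rest of $U$ the value $2\tau$, and give all other items $0$. The larger value always wins. Ties inside $U$ are decided in advance by independent fair coins, and the smaller index wins ties outside $U$.

The only $\tau$-approximation, and the only king, is $a$. Exchanging $a$ and $b$ changes the answer only on the pair $\{a,b\}$. So an algorithm that queries this pair with probability $\pi$ succeeds with probability at most $(1+\pi)/2$.

**Lemma 3.4.** *Let $t\ge2$ and $2\le n\le k$. Let $D_1=0$, let $D_2,\dots,D_{t-1}>0$, and let $D_t=\infty$. For every deterministic $t$-round algorithm with at most $m$ queries,*
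$$\pi\le\frac{4mn}{k^2}+\sum_{r=2}^t4^{D_{r-1}}\left(\frac{4m}{nD_r}+\frac{m}{\binom n2}\right).$$

*Proof.* For $v\in U$, let $\deg_r(v)$ be the number of items of $U$ with which $v$ is compared in the first $r$ rounds. Let $\mathcal G_r$ be the event that $\{a,b\}$ is not queried in these rounds and $\deg_r(a),\deg_r(b)\le D_r$. Then
$$\pi=\Pr[\neg\mathcal G_t]\le\Pr[\neg\mathcal G_1]+\sum_{r=2}^t\Pr[\mathcal G_{r-1}\setminus\mathcal G_r].$$
The first-round queries are fixed. A fixed pair consists of $a$ and another item of $U$ with probability at most $2n/k^2$, and the same holds for $b$. So $\Pr[\neg\mathcal G_1]\le4mn/k^2$.

Now fix $r\ge2$ and condition on $U$. Let $P_{ab}$ be the law of the transcript $h$ of the first $r-1$ rounds, given $(a,b)$. Let $P_0$ be its law when *all* pairs inside $U$ are decided by fair coins. Suppose that $\mathcal G_{r-1}$ holds for $h$ and $(a,b)$. Then $h$ contains at most $2D_{r-1}$ pairs that are decided by a coin under $P_0$ but not under $P_{ab}$. Hence
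$$P_{ab}(h)\le4^{D_{r-1}}P_0(h).$$

The transcript $h$ determines the queries of round $r$, and so it determines $\deg_r$. At most $2m/D_r$ items have $\deg_r>D_r$. Thus, for each $h$, the fraction of pairs $(a,b)$ for which $\mathcal G_r$ fails is at most $4m/(nD_r)+m/\binom n2$. Averaging over $(a,b)$ and summing over $h$ gives the $r$-th term, because $P_0$ does not depend on $(a,b)$. ∎

*Proof of Theorem 1.2.* The upper bound is Theorem 3.3. For the lower bound, let $\lambda=\log^{(t-2)}k$. By Fact 2.2 we may assume $\lambda\ge2$. Write $\lambda_r=\log^{(t-r)}k$, so that $\lambda_2=\lambda$, $\lambda_t=k$, and $\lambda_{r+1}=2^{\lambda_r}\ge2\lambda_r$ for $2\le r<t$.

Suppose $m\le\gamma k\sqrt\lambda$. Take $n=\lceil k/\sqrt\lambda\rceil$, and $D_r=\lambda_r/8$ for $2\le r<t$. Then $4^{D_{r-1}}=\lambda_r^{1/4}$ for $3\le r\le t$, and Lemma 3.4 gives
$$\pi\le8\gamma+32\gamma+32\gamma\lambda\sum_{r=3}^{t-1}\lambda_r^{-3/4}+\frac{4\gamma\lambda^{3/2}}{k}\Big(1+\sum_{r=3}^t\lambda_r^{1/4}\Big).$$
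The first sum is $O(2^{-3\lambda/4})$, the second is $O(k^{1/4})$, and $\lambda\le\log k$. So $\pi=O(\gamma)$. For a small absolute constant $\gamma$, the success probability is below $9/10$. ∎

The same instance recovers the known lower bounds for $t\le2$. For $t=1$ we have $\pi\le m/\binom k2$. For $t=2$, Lemma 3.4 with $n=\lceil k^{2/3}\rceil$ gives $\pi=O(m/k^{4/3})$. Theorem 1.3 supplies matching upper bounds.

**Remark 3.5.** The induction in [GKK+20, Lemma 5.17] passes to a sub-tournament whose items were not compared with one another in round 1. It then disregards later queries that leave this sub-tournament. Those queries are informative, because a discarded item from a high layer can serve as a pivot.

For example, when $t=3$ that construction has layers $U_1\supset U_2$ of sizes $k^{6/7}$ and $k^{4/7}$, with two top items inside $U_2$. Comparing all pairs of $\sqrt k$ random items identifies about $k^{1/14}$ members of $U_2$. Compare $2\log k$ of them with everything. With high probability only the two top items beat them all, and one more query finishes. This takes $O(k\log k)$ queries, whereas the stated lower bound is $\Omega(k^{8/7})$.

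**Remark 3.6.** In hypothesis selection, the items are distributions and we want one close to an unknown $p$. For $\varepsilon\in(0,1)$, the $\varepsilon$-locally private Scheffé test [DL01; GKK+20, Section 5.1] uses $O(\log k/(\alpha^2\varepsilon^2))$ fresh users. Except with probability $1/(100k^2)$, its winner $q$ and loser $q'$ satisfy $d_{\rm TV}(p,q)\le3d_{\rm TV}(p,q')+\alpha$. If each pair is tested at most once, all outcomes may be regarded as drawn in advance, so Theorem 3.3 applies. With probability $0.99$, a king is within $9\min_q d_{\rm TV}(p,q)+4\alpha$ of $p$. Thus the reduction of [GKK+20] already gives $\tilde O(k)$ users in three rounds. We do not try to optimize this consequence.

## 4 Selection with Adaptive Comparators

This section proves Theorem 1.3. Throughout, let $d=k^{1/(2^t-1)}$.

### 4.1 An Algorithm with the Optimal Approximation

An adaptive comparator can make the pivots found in one round lose in the next. We therefore use each sample only in the round in which it is drawn.

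**Lemma 4.1.** *There is a $t$-round algorithm that always returns a $2$-approximation and makes $O(kd)$ expected queries against adaptive comparators.*

*Proof.* Let $V_0$ be the set of all items. In round $r<t$, draw $g_r=\lceil8d^{2^{r-1}}\rceil$ independent uniform samples from $V_{r-1}$ and compare each with all of $V_{r-1}$. Let $V_r$ be the result of the scan on these samples. In round $t$, or as soon as the set is empty, finish as in Lemma 3.1. By that lemma, the output is a $2$-approximation.

The tournament of round $r$ is fixed before the comparator sees the samples of round $r$. So Lemma 3.2 gives $\mathbf E|V_r|^2\le\mathbf E|V_{r-1}|^2/(4d^{2^r})$, and therefore
$$\big(\mathbf E|V_r|^2\big)^{1/2}\le2^{-r}k\,d^{1-2^r}.$$
Round $r<t$ costs at most $g_r\,\mathbf E|V_{r-1}|\le18\cdot2^{-r}kd$ in expectation. The last round costs at most $\mathbf E|V_{t-1}|^2\le k^2d^{2-2^t}=kd$. ∎

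### 4.2 A Matching Lower Bound

Adaptivity repairs the argument of [GKK+20]. The comparator chooses each layer only after it has seen the previous round, so it can leave out the items that would have served as pivots.

**Lemma 4.2.** *For all $\tau\ge2$, $\;Q^{\rm ad}_{t,\tau}(k)\ge kd/200$.*

*Proof.* By Fact 2.2 we may assume $d\ge8$. Fix a deterministic algorithm with $m\le kd/200$ queries. A uniformly random item $a$ has value $2\tau$, and all others have value $0$. Let $n_r=2^rk\,d^{1-2^r}$. Then $n_0=k$, $\;n_r\le n_{r-1}/4$, and $n_t=2^t\ge2$.

The comparator maintains a set $A_r$, starting with all items. We show that, unless it *fails*, three properties hold after round $r$:

- $|A_r|\ge n_r$;
- no item of $A_r$ has lost a comparison;
- $a$ is uniform in $A_r$, given the transcript and the sets chosen so far.

Before round $r$, the comparator picks a uniformly random set $U_r\subseteq A_{r-1}$ that contains $a$ and has size $u_r=\lceil2n_r\rceil\le3n_r$. Pairs queried earlier keep their answers. On the other pairs, $a$ always wins, the items of $U_r$ beat those outside $U_r$, and otherwise the smaller index wins. Let $S_r$ be the set of items of $U_r$ that are compared with another item of $U_r$ in round $r$, and let $A_r=U_r\setminus S_r$. The comparator fails if $a\in S_r$ or $|S_r|>u_r/2$, and it then continues in any legal way.

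Given the past, $U_r$ is a uniform subset of $A_{r-1}$ of its size, and $a$ is uniform in $U_r$. Given also $U_r$, the answers of round $r$ are the same for every $a\in A_r$. So the three properties are maintained.

Since $\mathbf E|S_r|\le2m(u_r/n_{r-1})^2$, round $r$ fails with probability at most
$$\frac{3\,\mathbf E|S_r|}{u_r}\le\frac{18mn_r}{n_{r-1}^2}=72\cdot2^{-r}\cdot\frac m{kd}.$$
The total is at most $0.36$. Without a failure, the algorithm outputs $a$ with probability at most $1/n_t\le1/2$. Its success probability is thus below $9/10$. ∎

Lemmas 4.1 and 4.2 prove Theorem 1.3.

## 5 Selection with Rushing Comparators

This section proves Theorem 1.4. We give the algorithm in Section 5.1 and the lower bounds in Section 5.2.

### 5.1 A 2-Approximation with $O(\log\log k)$ Rounds

Fix an item $a$ of maximum value. Call $v$ *high* if $x_v\ge x_a-1$, and *bad* if $x_v<x_a-2$. We use only two facts about the comparator: $a$ loses only to high items, and a bad item loses to every high item. Call a nonempty set *safe* if it contains $a$ or contains no bad item. Round-Robin on a safe set returns a $2$-approximation.

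A rushing comparator can make fresh pivots lose as well, so we use the sample in a different way. Consider the items with the fewest losses to the sample. Either none of them is bad, or their number of losses equals the number of high items in the sample. In the second case, we can predict how often $a$ may lose within a random group.

> **Algorithm 2: Shrink$(V,g,\kappa)$**
>
> 1. If $|V|\le g$, return the winner of Round-Robin on $V$. Otherwise add fewer than $g$ dummy items, so that $g$ divides the total. Dummies lose to all real items and cost no queries.
> 2. Draw a uniformly random $g$-subset $P$ of the padded set, and a uniformly random partition of the padded set into groups of size $g$. In one round, compare every item with all of $P$ and with all of its own group.
> 3. Let $\ell^*$ be the least number of losses to $P$ among the items of $V$. Let $M\subseteq V$ be the set of items that attain it.
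> 4. Let $M'$ be the set of items of $M$ with at most $\ell^*+\kappa\sqrt g$ losses in their own group.
> 5. If $M'$ is empty, return one item of $M$. If $|M'|>10\kappa^2|V|/\sqrt g$, return one uniformly random item of $M'$. Otherwise return $M'$.

**Lemma 5.1.** *Let $g\ge1$ be an integer and let $\kappa\ge1$. Shrink makes at most $2g|V|$ queries and returns at most $\max\{1,10\kappa^2|V|/\sqrt g\}$ items. If $V$ is safe, then the output is safe with probability at least $1-2/\kappa$.*

*Proof.* Only the last claim needs an argument. The output is a nonempty subset of $V$, so we may assume that $a\in V$ and $|V|>g$.

Let $h_P$ be the number of high items in $P$, and let $h_J$ be the number in group $J$. Let $h'$ be the number of high items other than $a$ in the group of $a$. These variables are hypergeometric, with variance at most $g/4$. Moreover $\mathbf Eh_J=\mathbf Eh_P\ge\mathbf Eh'$. Hence
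$$\mathbf E(h'-h_P)_+\le\sqrt g\qquad\text{and}\qquad\mathbf E(h_P-h_J)_+\le\sqrt g.$$

Suppose that $z\ge1$ bad items of a group $J$ have at most $h_P+\kappa\sqrt g$ losses in $J$. One of them loses to at least $(z-1)/2$ of the others, as well as to all $h_J$ high items. So, whatever the comparator does, the total number of such items is at most
$$Z=\sum_J\Big(1+2\big(h_P+\kappa\sqrt g-h_J\big)_+\Big).$$
There are at most $2|V|/g$ groups, so $\mathbf EZ\le10\kappa|V|/\sqrt g$.

If $M$ has no bad item, the output is safe. Suppose that it has one. A bad item loses at least $h_P$ times to $P$, while $a$ loses at most $h_P$ times. Therefore $\ell^*=h_P$ and $a\in M$. In particular, $M'$ has at most $Z$ bad items. An unsafe output now requires one of two events.

- $a\notin M'$. This implies $h'>h_P+\kappa\sqrt g$, which has probability at most $1/\kappa$.
- The random item of Step 5 is bad. This has probability at most $\mathbf EZ\cdot\sqrt g/(10\kappa^2|V|)\le1/\kappa$. ∎

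*Proof of Theorem 1.4, part 2.* Let $d=k^{1/(2(3/2)^{t-1}-1)}$, so the claimed bound is $O(kd)$. In round $r<t$, run Shrink on the current set with
$$\kappa_r=20\cdot2^r,\qquad g_r=\big\lceil(320\kappa_r^2)^2\,d^{(3/2)^{r-1}}\big\rceil.$$
Stop if one item remains, and otherwise run Round-Robin in round $t$. The failure probability is at most $\sum_r2/\kappa_r\le1/10$.

By induction, if we have not stopped, at most $32^{-r}k\,d^{1-(3/2)^r}$ items remain after round $r$. Since $g_r=O(16^rd^{(3/2)^{r-1}})$, round $r$ costs $O(2^{-r}kd)$ queries. The last round costs at most $k^2d^{2-2(3/2)^{t-1}}=kd$. ∎

### 5.2 A Lower Bound for Approximations Below 3

Let $\nu$ give probabilities $0.7,\,0.2,\,0.1$ to the values $0,1,2$. Our hard distribution $\mu_k$ draws $k$ values independently from $\nu$ and then overwrites a uniformly random one with $3$. An item of value $0$ is not a $\tau$-approximation for any $\tau<3$. Let
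$$e_t=1+\frac1{3\cdot2^{t-2}-1}.$$
For the sake of the induction, we allow algorithms to abstain.

**Lemma 5.2.** *For all $t\ge2$ and $\eta>0$, there are $\gamma>0$ and $k_0$ with the following property. For every $k\ge k_0$ there is a randomized rushing comparator against which, on $x\sim\mu_k$, every $t$-round algorithm with at most $\gamma k^{e_t}$ queries satisfies*
$$\Pr[\text{it outputs an item of value }0]\ge3^{-t}\Pr[\text{it outputs an item}]-\eta.$$

This gives part 3 of Theorem 1.4. Since $e_2=3/2$ and $1/9>1/10$, it also gives the lower bound in part 1. The upper bound in part 1 is the case $t=2$ of part 2. It remains to prove the lemma, for which we need three tools.

**A pattern with three explanations.** Suppose that the items are partitioned into classes $C_0,C_1,C_2,Y_0,Y_1,Y_2,R$, with indices modulo $3$. The *pattern* decides all pairs in different classes:

- $C_i$ beats $C_{i+1}$ and $Y_i$;
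- $Y_i$ beats $Y_{i+1}$, $C_{i+1}$, and $C_{i-1}$;
- every other class beats $R$.

*Scenario $i$* assigns values as follows.

| Class | $Y_i$ | $C_i,\ Y_{i-1}$ | $C_{i-1},\ Y_{i+1}$ | $C_{i+1}$ | $R$ |
|---|---|---|---|---|---|
| Value | any of $0,1,2,3$ | $2$ | $1$ | $0$ | $0$ or $1$ |

**Claim 5.3.** *The pattern is legal in each of the three scenarios.*

*Proof.* An outcome can be illegal only if the loser has value at least $2$. The class $Y_i$ loses only to $C_i$ and $Y_{i-1}$, which have value $2$. The classes $C_i$ and $Y_{i-1}$ lose only to classes among $C_{i-1},Y_{i-1},Y_{i+1}$, which have value at least $1$. ∎

**Choosing the values last.** It is convenient to choose the values after seeing the graph $G$ of first-round queries. An *experiment* specifies, for each $G$ within the query budget, a joint distribution of values and an answering strategy.

**Claim 5.4.** *Suppose that, for every such $G$, the law of the values is within $\eta_1$ of $\mu_k$ in total variation, and the strategy is legal for the values except with probability $\eta_2$. Then there is a rushing comparator such that, for every algorithm, the joint law of the values $x\sim\mu_k$ and the output is within $\eta_1+\eta_2$ of that in the experiment.*

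*Proof.* On seeing $x$ and $G$, the comparator draws a strategy from its conditional law given $x$. If this law is undefined or the strategy is illegal, it answers truthfully instead. The graph $G$ is independent of $x$. So the two value vectors can be coupled to agree except with probability $\eta_1$, and when they agree, we use the same strategy in both runs. ∎

**Hiding a few prescribed values.**

**Claim 5.5.** *Draw $n$ values independently from $\nu$ and choose $b<n$ distinct positions uniformly. Overwrite the first with $3$ and the others with prescribed values in $\{0,1,2\}$. The result is within $2b/\sqrt{n-b}$ of $\mu_n$ in total variation.*

*Proof.* Overwriting a uniformly random one of $n'$ independent values with $c$ has likelihood ratio $|\{v:x_v=c\}|/(n'\nu(c))$. This ratio has mean $1$ and variance at most $9/n'$, so the law moves by at most $2/\sqrt{n'}$. Undo the last $b-1$ overwrites one at a time, conditioning each time on the earlier positions. ∎

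#### 5.2.1 Two Rounds

We use the pattern twice, once on all the items and once inside each $Y_i$. Round 1 reveals the outer partition. Round 2 may reveal the inner ones, but by then it is too late to compare the right pairs. Nine scenarios remain possible, and every item is likely to have value $0$ in one of them.

*Proof of Lemma 5.2 for $t=2$.* We choose, in this order, an integer $L$ large, $\theta$ small, $\gamma$ small, and $k$ large. Let $\rho=\theta k^{-1/4}$. Call an item *light* if its degree in $G$ is at most $\sqrt k$. At most $2\gamma k\le k/2$ items are not light. Neighbors are always taken in $G$.

*The partitions.* Choose nine disjoint sets $A_{ij}$ of $L$ light items each, for $i,j\in\mathbb Z_3$, uniformly at random. Let $A$ be their union, and put $A_{ij}$ into $Y_i$. Every other light item independently joins each $Y_i$ with probability $\rho$, each $C_i$ with probability $0.1-\rho$, and $R$ with probability $0.7$. The remaining items do the same with $\rho$ replaced by $0$. This is the outer partition. Let $Y=Y_0\cup Y_1\cup Y_2$.

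Let $S_{ij}$ be the set of items of $Y_i\setminus A$ that have a neighbor of larger index in $A_{ij}$. An item that qualifies for several $j$ is assigned to the first. Let $R_i$ be the rest of $Y_i\setminus A$. The sets $S_{ij}$, $A_{ij}$, and $R_i$ form the inner partition of $Y_i$. They play the roles of $C_j$, $Y_j$, and $R$, respectively.

*The strategy.* Choose $a_{ij}$ uniformly from each $A_{ij}$. Each pair is decided by the first rule that applies.

1. Pairs in different outer classes follow the pattern.
2. On edges of $G$, the smaller index wins.
3. Pairs in different inner classes of the same $Y_i$ follow the pattern.
4. The item $a_{ij}$ beats the rest of $A_{ij}$.
5. The smaller index wins.

*The values.* Choose $(i,j)$ uniformly and independently of everything above. Use scenario $i$ for the outer partition and scenario $j$ inside $Y_i$. Give $a_{ij}$ the value $3$, and give the rest of $A_{ij}$ the value $0$.

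It remains to specify the values in $R_i$ and $R$. Let $N$ be the set of neighbors of $A$ outside $A$. Let $F$ be the set of light items outside $A\cup N$ that have a neighbor in $S_{ij}$.

- An item of $R_i$ has value $1$ if it lies in $F$, and $0$ otherwise.
- An item of $R$ independently has value $1$ with probability $(0.1-\rho)/0.7$ if it lies in $F$, and with probability $1/7$ if it does not. Otherwise it has value $0$.

The second rule compensates for the extra $1$s created by the first.

*Step 1: the values are close to $\mu_k$.* Condition on $(i,j)$, on the nine sets, and on $a_{ij}$. The outer classes of the items of $N$ determine $F$. Given these classes and the values in $N$, the values outside $A\cup N$ are independent. Each equals $2$ with probability $0.1$. Each equals $1$ with probability $0.1+\rho+(0.1-\rho)$ if the item lies in $F$, and $0.1+0.1$ if it does not. So their law is exactly $\nu$, whatever happened in $N$.

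The values in $N$ are also independent of each other. Each would have law $\nu$ if joining $Y_i$ always meant value $0$, so its three probabilities are within $\rho$ of those of $\nu$. Its Kullback–Leibler divergence from $\nu$ is thus at most $30\rho^2$. As $|N|\le9L\sqrt k$, the total divergence is at most $270L\theta^2$. By Pinsker's inequality, replacing these values with independent draws from $\nu$ costs $O(\theta\sqrt L)$ in total variation.

We now average over the nine sets and $a_{ij}$, and apply Claim 5.5 to the light items with $b=9L$. Finally, a uniform light item is within $2\gamma$ of a uniform item in total variation. Altogether, the values are within
$$\eta_1=O(\theta\sqrt L)+2\gamma+o(1)$$
of $\mu_k$.

*Step 2: three likely events.* Fix the algorithm's coins and consider the following events.

- $\mathcal E_1$: any two items of $A$ are at distance at least $4$ in the subgraph of $G$ induced by $Y$.
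- $\mathcal E_2$: for every $i'$, no item of $R_{i'}$ has a neighbor in each of $S_{i'0},S_{i'1},S_{i'2}$.
- $\mathcal E_3$: no query of either round lies inside one of the nine sets.

If $\mathcal E_1$ fails, some path of length $\ell\le3$ has its ends in $A$ and its interior in $Y\setminus A$. There are at most $k^{1+\ell/2}$ paths of length $\ell$ through light items. Hence
$$\Pr[\neg\mathcal E_1]\le\sum_{\ell=1}^3k^{1+\ell/2}(3\rho)^{\ell-1}\Big(\frac{18L}k\Big)^2=O(L^2\theta^2)+o(1).$$

If $\mathcal E_2$ fails, there are three paths of length $2$ with a common start, on seven distinct light items. Their three far ends lie in $A$, and the other four items lie in $Y\setminus A$. There are at most $k(\sqrt k)^6=k^4$ such configurations. Hence
$$\Pr[\neg\mathcal E_2]\le k^4(3\rho)^4\Big(\frac{18L}k\Big)^3=O(L^3\theta^4).$$

By rules 1 and 2, the outer partition determines the first-round answers, and hence all the queries. Every choice of the nine sets that is compatible with a given outer partition produces it with the same probability. So, given the outer partition, each $A_{i'j'}$ is a uniform $L$-subset of $Y_{i'}$. By Chebyshev's inequality, all three sets $Y_{i'}$ have size at least $\rho k/4$ with probability $1-o(1)$. Hence
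$$\Pr[\neg\mathcal E_3]\le\gamma k^{3/2}\cdot\frac{3L^2}{(\rho k/4)^2}+o(1)=O(L^2\gamma/\theta^2)+o(1).$$

*Step 3: the strategy is legal on $\mathcal E_1$.* Claim 5.3 covers rule 1, and it covers rule 3 inside $Y_i$. Values differ by at most $1$ inside every outer class other than $Y_i$, and inside every inner class of $Y_i$ other than $A_{ij}$. The set $A_{ij}$ contains no edge of $G$, so rules 4 and 5 decide its pairs legally.

This leaves the edges of $G$ between different inner classes of $Y_i$. By $\mathcal E_1$, no such edge joins two items of $A$, or two different sets $S_{ij'}$. Two cases remain.

First, consider an edge between $w\in A_{ij'}$ and $u\notin A$. By $\mathcal E_1$, the item $u$ has no other neighbor in $A$. If $u<w$, then $u\in S_{ij'}$ and $u$ wins. If $u>w$, then $u\in R_i$ and $u$ loses. Both outcomes agree with the pattern.

Second, consider an edge between $u\in R_i$ and $s\in S_{ij'}$. Its outcome can be illegal only if $j'=j$ and $u<s$. Let $w\in A_{ij}$ be a neighbor of $s$ with $s<w$. The item $u$ is not adjacent to $w$, since otherwise it would not lie in $R_i$. By $\mathcal E_1$, it is not adjacent to any other item of $A$. So $u\in F$, its value is $1$, and it may legally beat $s$.

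*Step 4: every output is at risk.* Condition on the outer partition and the nine sets, and suppose that $\mathcal E_2$ and $\mathcal E_3$ hold. No query is decided by rule 4, so the output is now fixed. In particular, it does not depend on the scenario $(i,j)$, on the item $a_{ij}$, or on the coins used for $R$. If the output is an item $v$, then $x_v=0$ with probability

- at least $1/3$, if $v\notin Y$;
- at least $1/9$, if $v\in S_{i'j'}$, from the scenario $(i',j'-1)$;
- at least $(1-1/L)/9$, if $v\in A_{i'j'}$, from the scenario $(i',j')$;
- at least $1/9$, if $v\in R_{i'}$, since by $\mathcal E_2$ it lies outside $F$ in some scenario $(i',j')$.

So the inequality of the lemma holds in the experiment, with error at most $1/L+\Pr[\neg\mathcal E_2]+\Pr[\neg\mathcal E_3]$. Claim 5.4 transfers it to a rushing comparator at an additional cost of $2(\eta_1+\Pr[\neg\mathcal E_1])$. With the parameters chosen in the stated order, the total is below $\eta$. ∎

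#### 5.2.2 More Rounds

For larger $t$, we use the pattern to hide three copies of the $(t-1)$-round instance in an independent set of $G$. Only one of the copies is real.

*Proof of Lemma 5.2 for $t\ge3$.* Let $\gamma'$ be the constant that the induction hypothesis gives for $t-1$ and $\eta/2$. We choose $\gamma\le\gamma'/144$ small, and then $k$ large. Set
$$\Delta=\lceil\sqrt\gamma\,k^{e_t-1}\rceil,\qquad n=\lceil k^{2-e_t}\rceil.$$
At most $2\sqrt\gamma\,k$ items have degree at least $\Delta$ in $G$. Color the others properly with $\Delta$ colors, and cut each color class into blocks of size $n$. At most $\Delta n\le2\sqrt\gamma\,k$ of them are left over. So the blocks are independent sets, and they cover all but $4\sqrt\gamma\,k$ items.

*The experiment.* Choose a uniformly random block $B$ and three distinct uniformly random items $a_0,a_1,a_2\in B$. Put $a_i$ into $Y_i$. Every other item of $B$ independently joins each $Y_i$ with probability $1/11$, and $R$ with probability $8/11$. Every item outside $B$ independently joins each $C_i$ with probability $0.1$, and $R$ with probability $0.7$.

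On each $Y_i$, define *virtual values* $x^{(i)}$ by giving $a_i$ the value $3$ and drawing the others independently from $\nu$. Given the partition, the $a_i$ are independent and uniform in their classes. So the three vectors are independent, with laws $\mu_{|Y_i|}$.

Pairs in different classes follow the pattern. Pairs inside $Y_i$ are queried only in rounds $2,\dots,t$. They are answered by the comparator of the induction hypothesis, run on $x^{(i)}$. (If that comparator is undefined because $Y_i$ is too small, they are answered truthfully according to $x^{(i)}$.) On all other pairs, the smaller index wins.

For the real values, choose $i$ uniformly and use scenario $i$, with $x=x^{(i)}$ on $Y_i$. An item of $R$ independently has value $1$ with probability $1/8$ if it lies in $B$, and with probability $1/7$ if it does not. By Claim 5.3, the strategy is always legal.

*The values are close to $\mu_k$.* Given $i$, $B$, and $a_0,a_1,a_2$, the other values are independent. Outside $B$ they have law $\nu$, as before. Inside $B$, the value $2$ has probability $(1+0.1)/11=0.1$, and the value $1$ has probability $(1+0.2+1)/11=0.2$. Apply Claim 5.5 inside $B$, and note that $a_i$ is uniform in the union of the blocks. The values are therefore within $4\sqrt\gamma+o(1)$ of $\mu_k$.

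*The output is at risk.* With probability $1-o(1)$, all three sets $Y_{i'}$ have size at least $n/12$. Condition on such a partition. Since $(2-e_t)e_{t-1}=e_t$ and $e_{t-1}\le2$, the number of queries is at most $\gamma n^{e_{t-1}}\le\gamma'|Y_{i'}|^{e_{t-1}}$.

For each $i'$, we obtain a $(t-1)$-round algorithm on $Y_{i'}$. It simulates all answers to pairs that are not inside $Y_{i'}$, and it abstains unless the output $v$ lies in $Y_{i'}$. By the induction hypothesis,
$$\Pr\big[v\in Y_{i'},\ x^{(i')}_v=0\big]\ge3^{-(t-1)}\Pr[v\in Y_{i'}]-\eta/2.$$
The real scenario is independent of the transcript and the virtual values. An item outside the three sets $Y_{i'}$ has value $0$ with probability at least $1/3$. Hence
$$\Pr[x_v=0]\ge\frac13\Pr[v\in C_0\cup C_1\cup C_2\cup R]+\frac13\sum_{i'}\Pr\big[v\in Y_{i'},\ x^{(i')}_v=0\big].$$
The right side is at least $3^{-t}\Pr[\text{an item is output}]-\eta/2$. Removing the conditioning and applying Claim 5.4 costs $8\sqrt\gamma+o(1)$, which is below $\eta/2$. ∎

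For $t\ge3$, parts 2 and 3 of Theorem 1.4 do not match, and part 3 needs a failure probability that decreases with $t$. We leave the following open.

**Question 5.6.** For fixed $t\ge3$, what is the exponent of $k$ in the cost of a $2$-approximation against rushing comparators? Does it depend on the constant failure probability?
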